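# Exact Opponent Models in General Position Need 2K−1 Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many real-valued statistics of an opponent's allocation a player must track in continuous Colonel Blotto, when only the separate distribution of each statistic is kept. We settle the question for summaries in *general position*: on some open set, any $K-1$ of the statistics have totally disconnected joint level sets. With $K\ge3$ battlefields, no such summary with at most $2K-2$ continuous statistics determines the opponent's law, while $2K-1$ suffice. The same threshold governs payoff-exactness for majority and weakest-link payoffs with regularized Tullock contests. In the weakest-link game, every smaller summary in general position forces positive regret.

The underlying theorem concerns Kolmogorov superpositions. For $d\ge2$, sums of univariate functions of $2d$ fixed continuous functions in general position are never dense among the continuous functions on the $d$-cube. For such families, Kolmogorov's $2d+1$ terms are therefore necessary even for uniform approximation, whereas Sternfeld's theorem shows that they are necessary for exact representation. Families that fail general position on every open set are not covered.

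## 1 Introduction

A compact opponent model stores the distributions of a few statistics of the opponent's allocation and forgets how they depend on one another. Zhang et al. [2026] proved that such a model preserves a continuous payoff exactly when the payoff lies in the closed span of functions of the individual statistics. They also showed that the $K$ battlefield marginals can fail this test once $K\ge3$. Their criterion evaluates a given model, and leaves open how large a lossless model has to be when the statistics may be designed freely.

The allocation simplex has dimension $d=K-1$. Kolmogorov's superposition theorem supplies $2d+1$ statistics that work for every payoff. Sternfeld [1985] proved that $2d$ statistics cannot *represent* every continuous function. This does not answer the modeling question, because the criterion involves the *closure* of the span, and a proper subspace can be dense. We show that in general position the closure is proper too.

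**Example 1** (Three battlefields)**.** The uniform laws on the even and on the odd permutations of $(0,1,2)$ have the same battlefield marginals. A fourth statistic such as $y_1^2y_2$ tells them apart. Could a sufficiently irregular fourth statistic tell all laws apart? Theorem 1 rules this out for every continuous statistic that is not constant on any segment parallel to a side of the simplex. It also rules out replacing the marginals by any other four statistics in general position. Five suitable statistics succeed.

The distinction between the span and its closure matters at exactly this count. On the circle, where $d=1$, take the two statistics $\cos\theta$ and $\cos(\theta-\alpha)$ with $\alpha/\pi$ irrational. Their additive span contains all trigonometric polynomials, so it is dense. Yet no two functions on the circle represent all continuous functions [see Skopenkov, 2010]. Theorem 1 excludes this behavior on cubes of dimension at least two, in general position.

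**Contributions.** Table 1 lists the results and their assumptions. **Representation** (Section 3): at most $2d$ statistics in general position never determine the law (Theorem 1), so the classical upper bound is sharp in this class. **Decisions** (Section 4): standard non-additive contest payoffs need the whole law, so they inherit the threshold (Theorem 2).

*Table 1: Results and assumptions. All statistics are continuous and real-valued, and $d=K-1\ge2$.*

| Result | Statement | Assumptions |
|---|---|---|
| Thm. 1 | At most $2d$ statistics never determine the law | General position on some open set |
| Prop. 1 (classical) | $2d+1$ statistics determine the law | Baire-generic statistics |
| Thm. 2(a) | The least payoff-exact size is $2K-1$ | General position; Tullock contests; fully interacting prize |
| Thm. 2(b) | Smaller states force positive regret | General position; Tullock contests; weakest-link prize |

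**Why general position.** The hypothesis extends linear independence to continuous statistics. It imposes no smoothness or monotonicity, and it is needed only on one open set. The battlefield marginals satisfy it, and so does a generic tuple of any length. Theorem 1 applies to every family satisfying it, including those tuned to avoid generic coincidences, as the irrational angle does on the circle.

**Related work.** The upper bound is due to Kolmogorov [1957] and Ostrand [1965], and its Baire-category proof to Kahane [1975]. Sternfeld [1985] and Levin [1990] proved that $2d+1$ is optimal for exact representation when $d\ge2$. Their arguments produce signed measures whose marginals are small relative to their total variation. Non-density needs a nonzero measure whose marginals vanish. Our proof borrows Sternfeld's count: at a point of a $d$-dimensional space, $d$ statistics can be prescribed, and at most $d$ others remain.

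Non-density is classical under regularity assumptions. It holds for finitely many linear statistics [Heppes, 1956] and for continuously differentiable statistics of two variables [Vitushkin and Henkin, 1967]. Marshall and O'Farrell [1983] study density of sums of two algebras, and Ismailov [2008] characterizes representability through finite annihilating configurations. Vandermeulen [2026] identifies low-rank measures from finitely many projections. Syed et al. [2026] use the Borsuk–Ulam theorem to bound the latent dimension of permutation-invariant networks. We know of no earlier non-density theorem for $2d$ statistics at the generality of Theorem 1. The stopping rule in Lemma 4 is related to the play operator of hysteresis theory [Krasnosel'skii and Pokrovskii, 1989], and Lemma 5 uses a standard mapping-cylinder argument.

## 2 The opponent-modeling problem

### 2.1 Observable states

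The player chooses $\mathbf x$ in $\mathcal X=\{\mathbf x\in\mathbb R_+^K:\sum_k x_k=b\}$ and the opponent chooses $\mathbf y$ in $\mathcal Y=\{\mathbf y\in\mathbb R_+^K:\sum_k y_k=B\}$, where $b,B>0$. We fix one opponent type, since typed exactness is exactness type by type [Zhang et al., 2026, Corollary 2]. Against a law $\mu$ on $\mathcal Y$, the criterion is $F_\mu(\mathbf x)=\int u(\mathbf x,\mathbf y)\,d\mu(\mathbf y)$.

Statistics $\rho_1,\dots,\rho_L\in C(\mathcal Y)$ define the *state* $R_\rho(\mu)=((\rho_\ell)_\#\mu)_{\ell\le L}$, of *size* $L$. The state is *payoff-exact* if $R_\rho(\mu)=R_\rho(\nu)$ implies $F_\mu\equiv F_\nu$. It is *determining* if $R_\rho$ is injective.

Let $\mathcal A_\rho$ be the uniform closure of the sums $\sum_\ell\phi_\ell\circ\rho_\ell$ with continuous $\phi_\ell$. By Hahn–Banach duality, the state is determining if and only if $\mathcal A_\rho=C(\mathcal Y)$ [Zhang et al., 2026, Theorem 1].

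### 2.2 General position

For $\tau\subseteq[L]$, write $\rho_\tau=(\rho_\ell)_{\ell\in\tau}$.

**Definition 1** (General position)**.** Statistics on a $d$-dimensional convex body are in *general position* if there is a nonempty open set on which $\rho_\tau$ has totally disconnected fibers for every $\tau$ with $|\tau|=d$.

For $K=3$, this says that in some open set no two statistics are both constant on a connected set with more than one point.

## 3 The size of determining states

**Theorem 1** (Critical lower bound)**.** *Let $d\ge2$, and let $\rho_1,\dots,\rho_L$ be continuous real functions in general position on a $d$-dimensional compact convex body. If $L\le2d$, then $\mathcal A_\rho$ does not contain all continuous functions. Equivalently, two distinct probability laws have the same state.*

*Proof sketch.* Suppose the span is dense. Its outer functions $\phi_\ell$ may be arbitrarily large, so we argue by a maximum principle rather than by a norm bound.

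We first show that finitely many odd equations on the outer functions *neutralize* any $2d-2$ terms: their sum is nonnegative somewhere on every sufficiently large piece of a level set of another statistic. Each pair of terms costs one dimension. The Borsuk–Ulam theorem solves these equations within a family of target functions built from polynomials.

With $2d-2$ terms neutralized, a peak of one outer function must be offset by an equally high peak of the last remaining one. The choice of targets then forces the peak values to be roots of a nonzero polynomial, so there are finitely many. They also propagate along level sets until they are closely spaced.

Where $d$ peak level sets meet, the other statistics must take peak values as well. There are more such points than peak values, and linear algebra gives a nonzero measure with vanishing marginals. This contradicts density. The full proof is in Appendices A–D. □

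**Proposition 1** (Kolmogorov, Kahane, Hurewicz)**.** *On a $d$-dimensional compact convex body, a residual set of $(2d+1)$-tuples of continuous functions is both determining and in general position.*

*Proof.* Maps to $\mathbb R^d$ with totally disconnected fibers form a residual set [Hurewicz, 1933], which gives general position.

Fix $f$ with $\|f\|_\infty=1$, and put $\vartheta=(2d+1)/(2d+2)$. The condition $\operatorname{dist}(f,\mathcal A_\rho)<\vartheta$ is open in $\rho$. To see that it is dense, take $2d+1$ diagonal shifts of a fine grid of disjoint closed cubes, so that every point is covered by at least $d+1$ of the shifts. Perturb $\rho_\ell$ to take distinct constant values on the cubes of the $\ell$th shift. At each such value let $\phi_\ell$ equal a value of $f/(d+1)$ on that cube, and interpolate with $|\phi_\ell|\le1/(d+1)$. The error is at most $d/(d+1)+o(1)<\vartheta$.

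Intersect these open dense sets over a countable dense set of unit vectors $f$. For $\rho$ in the intersection, every unit vector is within $\vartheta<1$ of $\mathcal A_\rho$. By Riesz's lemma, $\mathcal A_\rho$ is the whole space. □

**Corollary 1.** *For $K\ge3$, the least size of a determining state in general position is $2K-1$. In particular, completing the $K$ battlefield marginals to such a state takes at least $K-1$ further statistics.*

## 4 Contest payoffs

Fix $\varepsilon>0$. The player wins battlefield $k$ with probability $p_k=x_k/(x_k+y_k+\varepsilon)$, independently across battlefields. Winning exactly the set $S$ pays $v(S)$, so
$$u_v(\mathbf x,\mathbf y)=\sum_{S\subseteq[K]}v(S)\prod_{k\in S}p_k\prod_{k\notin S}(1-p_k).$$
The coefficient of $p_1\cdots p_K$ is $\kappa=\sum_S(-1)^{K-|S|}v(S)$. Call $v$ *fully interacting* if $\kappa\ne0$.

A unit prize for winning at least $r$ battlefields, $1\le r\le K$, has $\kappa=(-1)^{K-r}\binom{K-1}{r-1}$. So the majority prize and the weakest-link prize ($r=K$) are both fully interacting.

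**Lemma 1** (The criterion identifies the law)**.** *If $v$ is fully interacting and $F_\mu-F_\nu$ is constant on a nonempty relatively open subset of $\mathcal X$, then $\mu=\nu$.*

*Proof.* Put $\gamma=\mu-\nu$ and $a_k=y_k+\varepsilon$. By real analyticity, $F_\mu-F_\nu$ is constant on $\mathcal X$. Substitute $x_K=b-\sum_{k<K}x_k$. The function then extends holomorphically to $\Omega^{K-1}$, where $\Omega=\{\operatorname{Re}z<b/K\}\setminus[-B-\varepsilon,-\varepsilon]$, and it is constant there.

Multiply it by a polynomial $P(x_1,\dots,x_{K-1})$, and integrate each variable around the slit within $\{\operatorname{Re}z<0\}$. The factor $p_K$ has no pole inside these contours. Hence only monomials containing all of $p_1,\dots,p_{K-1}$ contribute, and Cauchy's formula gives
$$\int P(-a_1,\dots,-a_{K-1})\prod_{k<K}a_k\cdot\Big(\kappa'+\kappa\Big(1-\frac{a_K}{b+B+K\varepsilon}\Big)\Big)\,d\gamma=0,$$
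where $\kappa'$ is the coefficient of $p_1\cdots p_{K-1}$.

Polynomials are dense and $\kappa\neq0$, so $\gamma$ is supported where $y_K$ takes one particular value. The same argument applies to every battlefield. Thus $\gamma$ is supported on at most one point, and it has total mass zero, so $\gamma=0$. □

**Theorem 2** (Size of exact states)**.** *Let $K\ge3$.*

(a) *For a fully interacting prize, the least size of a payoff-exact state in general position is $2K-1$.*

(b) *For the weakest-link prize and any state in general position of size at most $2K-2$, there are two laws with the same state and no common best response. Every rule based only on that state, even a randomized one, has regret bounded away from zero on one of them.*

*Proof.* (a) By Lemma 1, payoff-exact states are exactly the determining ones. Apply Corollary 1.

(b) Against a point mass at $\mathbf y$, the payoff $\prod_kx_k/(x_k+a_k)$ vanishes on the boundary of $\mathcal X$ and is strictly log-concave inside. So there is a unique best response $\mathbf x(\mathbf y)$, which is interior and continuous in $\mathbf y$. Its first-order conditions read $a_k=\lambda x_k^2/(1-\lambda x_k)$ with $0<\lambda<1/\max_k x_k$. The right side increases in $\lambda$, and $\sum_ka_k=B+K\varepsilon$, so $\mathbf x(\mathbf y)$ determines $\mathbf y$. By invariance of domain, these best responses fill a set with nonempty interior.

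Theorem 1 gives $\mu\ne\nu$ with the same state. The laws $(1-\eta)\delta_{\mathbf y}+\eta\mu$ and $(1-\eta)\delta_{\mathbf y}+\eta\nu$ also share a state. Suppose that they have a common best response for every $\mathbf y$ and every $\eta\in(0,1)$. As $\eta\to0$, this response tends to $\mathbf x(\mathbf y)$, so it is eventually interior and is a critical point of $F_\mu-F_\nu$ on $\mathcal X$. Hence every $\mathbf x(\mathbf y)$ is a critical point, which contradicts Lemma 1.

So some such pair has no common best response. The sum of its two regrets then has a positive minimum on the compact set $\mathcal X$. □

**Conclusion.** In general position, a lossless opponent model for fully interacting Tullock payoffs needs $2K-1$ statistics, almost twice the number of battlefield marginals. Taking the closure of the additive span saves no term in Kolmogorov's formula for such families.

**Limitations.** We do not settle families for which every open set contains a nondegenerate continuum on which some $d$ of the statistics are constant. Theorem 1 shows that a determining state of size at most $2d$, if one exists, must be of this kind. The proof is nonconstructive and gives no lower bound on the ambiguity or regret that is uniform over states. The statistics are real-valued, and Theorem 2 does not cover winner-take-all contests.

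## A Notation and standing assumptions

If $L<d$, invariance of domain shows that $\rho$ is not injective, so two point masses share a state. Assume from now on that $d\le L\le2d$. Density passes to closed subsets by Tietze's theorem, so we work on a closed cube $X\subset\mathbb R^d$ inside the open set of Definition 1. We rescale so that $\rho_\ell(X)\subseteq[0,1]$.

We use three facts about covering dimension [Hurewicz and Wallman, 1941; Engelking, 1978].

- A finite union of compact sets of dimension at most $m$ has dimension at most $m$.
- If a continuous map from a compact metric space $Y$ to a metric space $Y'$ has fibers of dimension at most $m$, then $\dim Y\le m+\dim Y'$.
- A set of dimension at most $d-2$ does not disconnect a connected open subset of $\mathbb R^d$.

Extend any $\tau$ with $1\le|\tau|\le d$ to a set of $d$ indices. General position and the second fact give
$$\dim\rho_\tau^{-1}(t)\le d-|\tau|\qquad\text{for all }t.\tag{1}$$
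In particular, no statistic is constant on a nonempty open set.

A compact set is *$(k,\delta)$-thick* if it has no finite relatively open cover by sets of diameter less than $\delta$ in which every point lies in at most $k$ members. Thick sets are nonempty. A compact set is not $(k,\delta)$-thick if it maps continuously to a finite polyhedron of dimension less than $k$ with fibers of diameter less than $\delta$: pull back a fine cover of the polyhedron.

An *$a$-gate* is a $d$-dimensional closed parallelepiped $G\subset\operatorname{int}X$ together with an open interval $W(G)$. We require that, for all $t\in W(G)$, $\rho_a<t$ on one facet and $\rho_a>t$ on the opposite facet. Let $\delta_G$ be the least distance between opposite facets of $G$.

**Lemma 2** (Gates)**.** *If $G$ is an $a$-gate and $t\in W(G)$, then $H=G\cap\rho_a^{-1}(t)$ is $(d-1,\delta_G)$-thick.*

*Proof.* Identify $G$ with $[-1,1]^d$, with the distinguished facets at $x_1=\pm1$. Suppose $H$ has a cover contradicting thickness. No member meets two opposite facets. Assign to each member the vector whose $i$th coordinate, $2\le i\le d$, is $\pm1$ if the member meets the facet $x_i=\pm1$, and is $0$ otherwise.

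Averaging with a partition of unity gives $h:H\to[-1,1]^{d-1}$. Its image lies in finitely many simplices of dimension at most $d-2$, so it misses an interior point $w$. Extend each $h_i$ to $G$ with the values $\pm1$ on the facets $x_i=\pm1$. The Poincaré–Miranda theorem gives a zero of $(\rho_a-t,\,h-w)$, a contradiction. □

A point $x\in\operatorname{int}X$ is an *$a$-crossing at level $t$* if $\rho_a$ takes values both above and below $t$ in every neighborhood of $x$. Every neighborhood of such a point contains an $a$-gate with $t\in W(G)$, obtained by thickening a short segment.

**Lemma 3** (Avoiding small sets)**.** *Let $\rho_a$ take values on both sides of $t$ on a connected open set $O\subseteq\operatorname{int}X$. If $F$ is closed and $\dim(F\cap\rho_a^{-1}(t))\le d-2$, then $O\setminus F$ contains an $a$-crossing at level $t$.*

*Proof.* The set $O\setminus(F\cap\rho_a^{-1}(t))$ is connected. The closures of $\{\rho_a<t\}$ and $\{\rho_a>t\}$ both meet it. They also cover it, since the level set has empty interior. Hence they intersect in it. □

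By (1), the lemma applies to $F=\rho_b^{-1}(N)$ when $b\ne a$ and $N\subset\mathbb R$ is compact and nowhere dense. It also applies to finite sets, and to finite unions of sets of these kinds.

## B Neutralizing statistics

The first lemma bounds a sum of two univariate functions from below on a fine network of segments. The number of equations it uses does not depend on the size or oscillation of the functions.

**Lemma 4** (Two terms)**.** *For every $\eta>0$ there are integers $c,N'$ and a continuous odd map $Q_\eta:C[0,1]^2\to\mathbb R^c$ with the following property. If $Q_\eta(\phi,\psi)=0$, there is a union $Z$ of at most $N'$ closed axis-parallel segments in $[0,1]^2$ such that:*

(i) *$\phi(s)+\psi(s')\ge0$ for all $(s,s')\in Z$;*

(ii) *each component of $[0,1]^2\setminus Z$ lies within distance $\eta$ of the union of two vertical and two horizontal lines.*

*Proof.* Let $\xi$ be continuous on a compact interval, parametrized by $r$ from one end, and let $A\ge0$. Write $M(r)$ and $m(r)$ for its running maximum and minimum. Let $r_*$ be the first $r$ with $M(r)-m(r)=2A$, or the last $r$ if there is none. Then
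$$M(r_*)=\max_r\min\{M(r),\,m(r)+2A\},\qquad m(r_*)=\min_r\max\{m(r),\,M(r)-2A\}.$$
So $\beta(\xi,A):=M(r_*)+m(r_*)$ is continuous in $(\xi,A)$ and odd in $\xi$. If $\beta(\xi,A)=0$, then either $|\xi|\le A$ throughout, or $\xi$ reaches the value $+A$ while still satisfying $|\xi|\le A$.

Divide $[0,1]$ into closed cells of length at most $\eta$. For each pair of cells $J,J'$, put $A=\max\{\max_J|\phi|,\max_{J'}|\psi|\}$. This is continuous and even in $(\phi,\psi)$. Let $Q_\eta$ list, for every such pair:

- $\max_J\phi+\min_J\phi$ and $\max_{J'}\psi+\min_{J'}\psi$;
- $\beta(\phi,A)$ on the two intervals running outward from the ends of $J$ to $0$ and to $1$;
- $\beta(\psi,A)$ on the two corresponding intervals for $J'$.

Suppose that all these numbers vanish. Then there is an interval $I\supseteq J$ with $|\phi|\le A$ on $I$ and $\phi=A$ at each endpoint of $I$ other than $0$ and $1$. There is a similar interval $I'\supseteq J'$ for $\psi$.

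Put into $Z$ those sides of $I\times I'$ on which $\phi=A$ or $\psi=A$. They contain the boundary of $I\times I'$ relative to the square. Next, either $\phi(s)=A$ for some $s\in J$, or $\psi(s')=A$ for some $s'\in J'$. Add $\{s\}\times I'$ or $I\times\{s'\}$ accordingly. On each of these segments one term equals $A$ and the other is at least $-A$. Doing this for all pairs $J,J'$ gives (i).

Let $D$ be a component of the complement, and consider the four lines bounding its smallest enclosing rectangle. Suppose some point of $D$ is farther than $\eta$ from all four. That point lies in some $J\times J'$, where $J$ and $J'$ are contained in the respective projections of $D$. Since $D$ is connected and misses the relative boundary of $I\times I'$, it lies in $I\times I'$. It then meets the last segment added for $J,J'$, a contradiction. This proves (ii). □

Let $P\subseteq[L]$. A closed set $Z\subseteq Y$ *$\eta$-cuts $Y$ along $P$* if $Y\setminus Z$ is a finite disjoint union of relatively open sets, each covered by four slabs $\{|\rho_\ell-s|\le\eta\}$ with $\ell\in P$ and $s\in[0,1]$.

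**Lemma 5** (A cut costs one dimension)**.** *For all $\delta>0$ and $N\ge1$ there is $\eta=\eta(\delta,N)>0$ with the following property. Let $1\le k\le d-1$. Let $Y$ be $(k,\delta)$-thick and contained in a union of $N$ fibers $\rho_\tau^{-1}(t)$, each with $|\tau|=d-k$ and $\tau\cap P=\emptyset$. If $Z$ $\eta$-cuts $Y$ along $P$, then $Z$ is $(k-1,\eta)$-thick.*

*Proof.* Intersect such a union of $N$ fibers with a union of four slabs of half-width $\eta$, and call the result $D^\eta$. By (1), $\dim D^0\le k-1$. So $D^0$ is covered by a finite family $\mathcal U$ of open sets of diameter less than $\delta$ and multiplicity at most $k$.

The indices range over a finite set, and the levels over a compact set. Hence one $\eta\in(0,\delta)$ has the following property for all of them: for some such family $\mathcal U$, every set of diameter at most $\eta$ that meets $D^\eta$ lies in a member of $\mathcal U$. Otherwise, take counterexamples with $\eta\to0$ and convergent levels, and test them against the family belonging to the limiting $D^0$. The offending sets accumulate at a point of that $D^0$, which is impossible.

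Let $W_j$ be the pieces of $Y\setminus Z$, with corresponding families $\mathcal U_j$. Suppose $Z$ is not $(k-1,\eta)$-thick. Then $Z$ is covered by a finite family $\mathcal V$ of relatively open subsets of $Y$, of diameter less than $\eta$ and multiplicity at most $k-1$. For $k=1$, both $Z$ and $\mathcal V$ are empty.

Let $\mathcal N$ and $\mathcal N_j$ be the nerves of $\mathcal V$ and $\mathcal U_j$. Their dimensions are at most $k-2$ and $k-1$. Partitions of unity give maps $p:\bigcup\mathcal V\to\mathcal N$ and $q_j:W_j\to\mathcal N_j$.

Let $\mathcal K_j\subseteq\mathcal N$ consist of the simplices whose members have a common point in $W_j$. Send each vertex of $\mathcal K_j$ to a member of $\mathcal U_j$ containing it. This defines a simplicial map $\pi_j:\mathcal K_j\to\mathcal N_j$. Attach the mapping cylinders of all the $\pi_j$ to $\mathcal N$. The resulting polyhedron has dimension at most $k-1$.

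Choose a continuous $\lambda:Y\to[0,2]$ that is $0$ near $Z$ and $2$ outside a compact subset of $\bigcup\mathcal V$. Map $y\in Z$ to $p(y)$. Map $y\in W_j$ to

- the cylinder point $(p(y),\lambda(y))$, if $\lambda(y)\le1$;
- the point $(2-\lambda(y))\,\pi_jp(y)+(\lambda(y)-1)\,q_j(y)$, if $\lambda(y)\ge1$.

The second expression is read as $q_j(y)$ when $\lambda(y)=2$. It lies in the simplex spanned by the members of $\mathcal U_j$ containing $y$. The map is continuous, and each fiber lies in one member of $\mathcal V$ or of some $\mathcal U_j$. This contradicts the thickness of $Y$. □

**Lemma 6** (Neutralization)**.** *For every $\delta>0$ there is a continuous odd map $Q$ from $C[0,1]^L$ to a finite-dimensional space with the following property. Suppose $Q(\phi)=0$, $a\ne b$, and $Y$ is a $(d-1,\delta)$-thick subset of a level set of $\rho_a$. Then some $x\in Y$ satisfies*
$$\sum_{\ell\ne a,b}\phi_\ell(\rho_\ell(x))\ge0.$$

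*Proof.* Put $\eta_0=\delta$ and $N_0=1$. For $1\le i\le d-1$, define $\eta_i=\eta(\eta_{i-1},N_{i-1})$ by Lemma 5, and $N_i=N_{i-1}N'(\eta_i)$ by Lemma 4. Let $Q$ list $Q_{\eta_i}(\phi_\ell,\phi_m)$ and $Q_{\eta_i}(\phi_\ell,0)$ for all $i,\ell,m$.

Since $L-2\le2(d-1)$, the indices other than $a,b$ split into at most $d-1$ groups of size one or two. Start from $Y_0=Y$. If the $i$th group is $\{\ell,m\}$, take $Z$ from Lemma 4 for $(\phi_\ell,\phi_m)$ and $\eta_i$, and set
$$Y_i=Y_{i-1}\cap(\rho_\ell,\rho_m)^{-1}(Z).$$
For a group $\{\ell\}$, use $(\phi_\ell,0)$ and $(\rho_\ell,\rho_\ell)$ instead.

By property (ii), $Y_i$ $\eta_i$-cuts $Y_{i-1}$ along this group. Every segment of $Z$ fixes one more statistic. By induction and Lemma 5, $Y_i$ is $(d-1-i,\eta_i)$-thick and lies in $N_i$ fibers, each fixing $i+1$ of the indices used so far. The last set is therefore nonempty. By property (i), every group contributes a nonnegative amount on it. □

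Since $Q$ is odd, the lemma also applies to $-\phi$ and gives a point where the sum is nonpositive.

## C A closed system of values

The maximum principle needs sets of values that cannot be left by moving along level sets.

**Lemma 7.** *There are nonempty compact sets $C_1,\dots,C_L\subseteq[0,1]$ and $2L$ pairwise disjoint sets $U_a^\pm$, each a finite union of $a$-gates, such that:*

(i) *for each sign, the intervals $W(G)$ of the gates of $U_a^\pm$ cover $C_a$;*

(ii) *$\rho_b(U_a^\pm)\subseteq C_b$ for all $b\ne a$.*

*Proof. Step 1 (The sets $C_\ell$).* We construct finite unions of nondegenerate closed intervals $C_1,\dots,C_j$ with this property:

$(*)$ For $a\le j$ and $t\in C_a$, there is an $a$-crossing $x$ at level $t$ with $\rho_b(x)\in\operatorname{int}C_b$ for all $b\le j$, $b\ne a$.

For $j=1$, take a closed interval inside the interior of $\rho_1(\operatorname{int}X)$ and apply Lemma 3. Given $C_1,\dots,C_j$, the set
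$$R=\{x\in\operatorname{int}X:\rho_b(x)\in\operatorname{int}C_b\text{ for all }b\le j\}$$
is open, and it is nonempty by $(*)$. Let $O$ be the union of the interiors of $\rho_{j+1}(V)$ over all open balls $V\subseteq R$. By Lemma 3, every value in $O$ is the level of a $(j+1)$-crossing in $R$. Each $\rho_{j+1}(V)$ is a nondegenerate interval, so $N=\overline{\rho_{j+1}(R)}\setminus O$ is compact and nowhere dense.

Let $a\le j$ and $t\in C_a$. Applying Lemma 3 in a small ball, choose the crossing $x$ in $(*)$ outside $\rho_{j+1}^{-1}(N)$. On every ball around $x$, the values of $\rho_a$ fill a neighborhood of $t$, which meets $\operatorname{int}C_a$. Thus $x\in\overline R$, and so $\rho_{j+1}(x)\in O$.

Choose a ball around $x$ whose closure is mapped into $O$ by $\rho_{j+1}$ and into $\operatorname{int}C_b$ by each $\rho_b$ with $b\le j$, $b\ne a$. It contains $a$-crossings at all levels near $t$. By compactness, finitely many such balls serve all $a$ and $t$. Choose $C_{j+1}\subset O$ to contain their images under $\rho_{j+1}$ in its interior. Then $(*)$ holds for $j+1$.

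*Step 2 (Disjoint gates).* Call a segment *transversal* if no statistic is constant on any nondegenerate subsegment. For a fixed statistic and fixed rational subsegment parameters, the offending pairs of endpoints form a closed set. It has empty interior, since no statistic is constant on an open set. By Baire's theorem, transversal segments are dense. A finite union of them meets every level set in dimension at most $0\le d-2$.

Treat the $2L$ pairs $(a,\pm)$ in turn, and let $F$ be the union of the segments chosen for earlier pairs. For $t\in C_a$, Lemma 3 gives a crossing as in $(*)$, with $j=L$, that lies outside $F$. Near it, choose a transversal segment that misses $F$, has $\rho_b\in\operatorname{int}C_b$ along it for all $b\ne a$, and has values of $\rho_a$ on opposite sides of $t$ at its ends. This segment serves a neighborhood of $t$, so finitely many serve $C_a$.

Finally, thicken all the segments into gates thin enough to preserve these properties and the disjointness of the $2L$ families. □

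## D Full proof of Theorem 1

Suppose that $\mathcal A_\rho=C(X)$, and write $S\phi=\sum_\ell\phi_\ell\circ\rho_\ell$. Fix the sets of Lemma 7, and let $\delta_0$ be the least $\delta_G$ among their gates. Choose continuous functions $\chi_a$ equal to $\pm1$ on $U_a^\pm$ and to $0$ on $U_b^\pm$ for $b\ne a$. For a univariate polynomial $g$, put $f_g=\sum_a\chi_a\cdot(g\circ\rho_a)$. Then
$$f_g=\pm\,g\circ\rho_a\quad\text{on }U_a^\pm.\tag{2}$$

*Step 1 (Balanced approximations).* Fix $\delta\in(0,\delta_0]$ and take $Q$ from Lemma 6. Divide $[0,1]$ into closed cells $J$ of length at most $\delta$. Append to $Q$ the numbers
$$\max_{J\cap C_\ell}\phi_\ell+\min_{J\cap C_\ell}\phi_\ell\tag{3}$$
for all nonempty $J\cap C_\ell$. This gives a continuous odd map $Q$ into some $\mathbb R^c$.

The polynomials of degree at most $c$ form a space of dimension $c+1$; fix a Euclidean norm on it. For each $n$, approximating $f_g$ on a basis gives a linear map $g\mapsto\phi^n[g]$ with $\|S\phi^n[g]-f_g\|_\infty\le1/n$ on the unit sphere. By the Borsuk–Ulam theorem, some unit vector $g_n$ satisfies $Q(\phi^n[g_n])=0$. Write $\phi^n=\phi^n[g_n]$ and pass to a subsequence with $g_n\to g\ne0$. Then
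$$Q(\phi^n)=0,\qquad S\phi^n\to f_g\ \text{ uniformly}.$$

*Step 2 (Peak values).* Let $M_n=\max_\ell\max_{C_\ell}|\phi^n_\ell|$. This sequence may be unbounded. Pass to a subsequence along which all the graphs of $\min\{1,\,M_n\mp\phi_\ell^n\}$ over $C_\ell$ converge in the Hausdorff metric. Let $T_\ell^\pm$ be the set of $t$ such that $(t,0)$ lies in the corresponding limit, and put $T_\ell=T_\ell^+\cup T_\ell^-$.

Thus $t\in T_\ell^\pm$ exactly when there are $t_n\in C_\ell$ with
$$t_n\to t,\qquad \pm\phi_\ell^n(t_n)=M_n-o(1),$$
and a witness along a subsequence is enough. At least one $T_\ell$ is nonempty. By (3), every point of $T_\ell$ is within $\delta$ of both $T_\ell^+$ and $T_\ell^-$.

*Step 3 (Peak values are finite and propagate).* Let $t\in T_a^+$, with witnesses $t_n$. Let $G$ be any $a$-gate contained in $U_a^+$ or in $U_a^-$, with $t\in W(G)$ and $\delta_G\ge\delta$. Let $b\ne a$. For large $n$, Lemmas 2 and 6 give $x_n\in G$ with $\rho_a(x_n)=t_n$ and
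$$S\phi^n(x_n)\ \ge\ \phi_a^n(t_n)+\phi_b^n(\rho_b(x_n))\ \ge\ -o(1).\tag{4}$$
The last inequality holds because $\rho_b(x_n)\in C_b$.

By (2), the left side of (4) tends to $\pm g(t)$, according to which of $U_a^\pm$ contains $G$. Lemma 7(i) provides gates for both signs, so $g(t)=0$. Now (4) forces $\phi_b^n(\rho_b(x_n))=-M_n+o(1)$. For $t\in T_a^-$, apply the same argument to $-\phi^n$ and $-g$. We obtain two conclusions.

- **(P1)** The polynomial $g$ vanishes on every $T_a$. In particular, all $T_a$ are finite.
- **(P2)** If $G\subseteq U_a^+$ is an $a$-gate with $\delta_G\ge\delta$, and $W(G)$ meets $T_a$, then $\rho_b(G)$ meets $T_b$ for every $b\ne a$.

*Step 4 (Peak values become closely spaced).* Carry out Steps 1–3 for a sequence $\delta=\delta_j\to0$, and call the resulting finite sets $T_\ell^{(j)}$. Pass to a subsequence along which each $T_\ell^{(j)}$ is either always empty or converges in the Hausdorff metric. Call the limit $T_\ell^\infty$, which is empty in the first case.

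Let $t\in T_a^\infty$, and let $x\in\operatorname{int}U_a^+$ be an $a$-crossing at level $t$. There are $a$-gates $G$ arbitrarily close to $x$ with $t\in W(G)$, and (P2) applies to each of them for all large $j$. Hence $\rho_b(x)\in T_b^\infty$ for all $b\ne a$.

The boundaries $\partial T_b^\infty$ are compact and nowhere dense. Apply Lemma 3 repeatedly in the interior of a gate of $U_a^+$ whose interval contains $t$. This gives $L+1$ distinct crossings at level $t$ that avoid all the sets $\rho_b^{-1}(\partial T_b^\infty)$ with $b\ne a$. At these crossings, $\rho_b\in\operatorname{int}T_b^\infty$. Near them we can therefore choose $L+1$ pairwise disjoint $a$-gates $G\subseteq U_a^+$ with $t\in W(G)$ and
$$\rho_b(G)\subseteq T_b^\infty\qquad(b\ne a).\tag{5}$$

By compactness of the sets $T_a^\infty$, a finite list of such gates serves all $a$ and $t$. For all large $j$, every $t\in T_a^{(j)}$ also lies in the intervals of $L+1$ pairwise disjoint $a$-gates from this list. Let $\delta_*$ be the least $\delta_G$ on the list. It does not depend on $j$.

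*Step 5 (Points at which every statistic takes a peak value).* Put $\eta_0=\delta_*$ and $N_0=1$. For $1\le i\le d-1$, put
$$\eta_i=\eta(\eta_{i-1},N_{i-1}),\qquad N_i=N_{i-1}\lceil4/\eta_i\rceil.$$
Fix $j$ large enough for Step 4, and so large that every point of $T_\ell^\infty$ is within $\min_i\eta_i/4$ of both $T_\ell^{(j),+}$ and $T_\ell^{(j),-}$. Step 2 makes this possible. Drop the superscript $j$, and let $\phi^n$, $M_n$ and $g$ be the objects belonging to it.

Let $t\in T_a^+$, with witnesses $t_n$, and let $G$ be an $a$-gate from the list with $t\in W(G)$. Choose distinct indices $b_1,\dots,b_{d-1}$ different from $a$. By (5), there is a set $E_i\subseteq T_{b_i}^+$ of at most $\lceil4/\eta_i\rceil$ points such that every point of $\rho_{b_i}(G)$ is within $\eta_i/2$ of $E_i$. Replace each point of $E_i$ by its $n$th witness to obtain $E_i^n$, and set
$$Y_0=G\cap\rho_a^{-1}(t_n),\qquad Y_i=Y_{i-1}\cap\rho_{b_i}^{-1}(E_i^n).$$

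For large $n$, $Y_i$ $\eta_i$-cuts $Y_{i-1}$ along $\{b_i\}$. The pieces are the preimages of the components of $\mathbb R\setminus E_i^n$, and each lies in at most two slabs. Moreover, $Y_i$ lies in $N_i$ fibers of $(\rho_a,\rho_{b_1},\dots,\rho_{b_i})$. Lemmas 2 and 5 therefore give a point $x_n\in Y_{d-1}$.

At $x_n$, the $d$ terms of $S\phi^n$ with indices in $\sigma=\{a,b_1,\dots,b_{d-1}\}$ each equal $M_n-o(1)$. By (2) and (P1), $S\phi^n(x_n)=o(1)$. Hence
$$\sum_{\ell\notin\sigma}\big(M_n+\phi_\ell^n(\rho_\ell(x_n))\big)=(L-2d)M_n+o(1)\le o(1).$$
Each summand is nonnegative, because $\rho_\ell(x_n)\in C_\ell$, so each tends to zero. Any accumulation point $x\in G$ of $(x_n)$ thus satisfies
$$\rho_a(x)=t,\qquad\rho_\ell(x)\in T_\ell\quad\text{for all }\ell.\tag{6}$$
For $t\in T_a^-$, reverse all signs to reach the same conclusion.

*Step 6 (Counting).* Let $m=\sum_\ell|T_\ell|$, which is finite and positive. Each of the $m$ pairs $(a,t)$ with $t\in T_a$ has $L+1$ disjoint gates, and so yields $L+1$ distinct points satisfying (6). A given point arises from at most $L$ pairs, one for each index. The set $\Pi$ of all these points therefore has at least $(L+1)m/L>m$ elements.

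A signed measure on $\Pi$ has vanishing pushforwards under all the $\rho_\ell$ if it satisfies $m$ homogeneous linear equations, one for each pair $(\ell,t)$ with $t\in T_\ell$. There are more than $m$ unknowns, so a nonzero solution exists. It annihilates $\mathcal A_\rho=C(X)$, which is impossible. Hence $\mathcal A_\rho\ne C(X)$. □
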